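\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Square-Root Law for the Number of Events in Variable-Gain Consensus of Gravity-Free Euler-Lagrange Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts the events generated by the variable-gain algorithm of Liu, Ye, Qin and Yu for leader-follower consensus of gravity-free Euler-Lagrange agents on an undirected follower graph. The trigger function mixes a velocity term with an exponentially decaying offset $\omega(t)$, and we ask what the velocity term saves. We first prove that, for arbitrary positive parameters, each agent has $O(\omega(T)^{-1/4})$ events up to time $T$. This is the square root of the bound for the offset alone. In the limit of a small offset on a fixed horizon, both exponents are attained on every network with two adjacent followers.

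We then show that no tuning guarantees a constant lower bound on the inter-event times for all agent dynamics, which answers a question left open by those authors. For any parameters, a single sufficiently heavy point mass has of order $T^2$ events on an open set of initial states. Lastly, we treat networks with small positive velocity coefficients, a common offset decay rate, and limit gains near which the linearisation is nondegenerate. Here the count is always $O(T^2)$. When a mode slower than the offset dominates, an agent has a constant lower bound if that mode is real or moves the agent along an ellipse. If the mode oscillates and the inertia matrices at the leader's configuration commute, no agent has one.
\end{abstract}

\section{Introduction}
In event-triggered control, an input is updated when a measurement error reaches a threshold \cite{tabuada}. The aim is to use few updates, and the idea has been applied widely to multi-agent coordination; see \cite{survey} for a survey. The threshold may depend on the local state \cite{dimarogonas} or decay with time \cite{seyboth}. A state-dependent threshold can cause Zeno behaviour when the local signal crosses zero \cite{donkers,borgers,sun}. A time-dependent threshold avoids this, but triggers densely if it decays faster than the state.

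Liu, Ye, Qin and Yu \cite{liu} combined the two kinds for networked Euler-Lagrange agents. In their variable-gain algorithm, the squared threshold is a multiple of the agent's squared velocity plus a decaying offset, and consensus is reached for arbitrary positive parameters. In their simulation, the mixed trigger function gave $606$ events and a time-dependent one gave $27148$. They attributed the difference to the velocity term preventing dense triggering near consensus, and left open whether the inter-event times have a constant lower bound. Their exclusion of Zeno behaviour discards the velocity term, as is usual, and so gives the same estimate whether or not the term is present.

Later work has produced other trigger mechanisms with a positive minimum inter-event time \cite{berneburg,ong}. Closer to our subject are studies of the events which a given mechanism actually generates. Postoyan, Sanfelice and Heemels \cite{postoyan} related the inter-event times of planar linear systems with a small relative threshold to the closed-loop eigenvalues. Rajan and Tallapragada \cite{rajan} treated general scale-invariant rules in the plane, and Gleizer and Mazo \cite{gleizer} studied periodic and chaotic sampling of linear systems in any dimension. These works concern one linear loop and a scale-invariant rule. They do not cover a threshold which nearly vanishes while the rest of a network is moving, and we are not aware of sharp event counts in that situation.

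\subsection{Contributions of This Paper}
We ask \emph{how many events the velocity term saves}. Throughout, the agents have no gravity term, the follower graph is undirected, and the algorithm of \cite{liu} is used without modification. Let $\eta$ denote the square root of the offset.

Firstly, the usual argument bounds the number of events by $O(\eta^{-1})$. We prove that any positive velocity coefficient lowers this to $O(\eta^{-1/2})$, for every network and initial state (Theorem~\ref{thm:upper}). We also find the exact small-offset asymptotics, on a short fixed horizon, for an agent which starts in equilibrium and is set in motion by its neighbours (Theorem~\ref{thm:exact}). Unless their leading contributions cancel, the count is of order $\eta^{-1/r}$, where $r\ge2$ is determined by the graph distance to the initial disturbance. Without the velocity term it is of order $\eta^{-1}$. The case $r=2$ shows that the square root is optimal in this limit.

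Secondly, we answer the open question of \cite{liu} in the negative. For every choice of parameters, a sufficiently heavy point mass has exponentially shrinking inter-event times and of order $T^2$ events up to time $T$, on an open set of initial states (Theorem~\ref{thm:nodwell}).

Lastly, we describe the long-time count on networks, assuming small velocity coefficients, a common offset decay rate and a nondegenerate linearisation near the limit gains (Theorem~\ref{thm:modes}). When a mode slower than the offset dominates, the velocity term reduces an exponential count to an at most quadratic one. The count is at most linear if the mode is real or moves the agent along an ellipse. It is exactly quadratic if the mode oscillates and the inertia matrices commute, as they do for identical agents with any number of joints.

\subsection{Structure of the Rest of the Paper}
Section~\ref{sec:background} introduces the model and the counting tools. The three contributions are presented in Sections~\ref{sec:sqrt}, \ref{sec:nodwell} and \ref{sec:modes}, and Section~\ref{sec:conclusion} lists what remains open. The two longest proofs are in the appendices.

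\section{Background and Problem Statement}\label{sec:background}
\subsection{Notations and Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $|I|$ for the length of an interval, $\Var_I f$ for the total variation of $f$ on $I$, and $\ii$ for the imaginary unit. The letters $c,C$ denote positive constants which do not depend on time and may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$.

The following inequality is the main tool for the upper bound.

\begin{lem}\label{lem:analytic}
Let $I$ be a compact interval with $|I|\le1$, and let $\eta,K,\rho>0$. Let $P,y:I\to\mathbb R^p$ be such that $P$, $y$ and $\dot y$ are Lipschitz and $\ddot y$ is piecewise continuous. Suppose that $\|\dot P+y\|\le K(\|P\|+\eta)$ almost everywhere, and that
\[
\sup_I\|y\|+\sup_I\|\dot y\|+\sup_I\|\ddot y\|+\Var_I\ddot y\le\rho .
\]
Then, with $C$ depending only on $K$,
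\[
\int_I\frac{\|y\|+\|\dot y\|}{\|P\|+\eta}\,dt\le C\sqrt{\rho/\eta}.
\]
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:analytic}.
\end{proof}

The strategy of that proof, a Rolle-type bound on subintervals followed by summation, is borrowed from work on the regularity of roots of scalar functions \cite{cjs,ghisi}. Here it must control a second derivative of a vector function which need not vanish anywhere and is known only up to a nonsmooth error.

\subsection{The Euler-Lagrange Network and the Algorithm}
There are $n$ followers and a stationary leader, numbered $0$. We translate the coordinates so that $q_0=0$. The weights $a_{ij}\ge0$ are constant, the follower graph $\mathcal G_F$ is undirected, and every follower is reachable from the leader. Define
\[
y_i=\sum_{j=0}^na_{ij}(q_i-q_j).
\]
In stacked form $y=\mat Hq$, where $\mat H$ is symmetric positive definite \cite[Sec.~II]{liu}. Follower $i$ has coordinates $q_i\in\mathbb R^p$, velocity $v_i=\dot q_i$ and dynamics
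\begin{equation}\label{eq:EL}
\mat M_i(q_i)\dot v_i+\mat C_i(q_i,v_i)v_i=\tau_i .
\end{equation}
We assume the following standard properties.
\begin{enumerate}[label=P\arabic*]
\item $\mat M_i$ is symmetric, and $k_m\mat I\le\mat M_i\le k_M\mat I$ for constants $k_m,k_M>0$.
\item $\|\mat C_i(q_i,v_i)\|\le k_C\|v_i\|$, and $\dot{\mat M}_i=\mat C_i+\mat C_i^\top$.
\item $\mat M_i$ and $\mat C_i$ are continuously differentiable.
\end{enumerate}

The algorithm of \cite[Sec.~III]{liu} is
\begin{equation}\label{eq:control}
z_i=y_i+\mu_iv_i,\qquad \dot\mu_i=\alpha\|v_i\|^2,\qquad \tau_i(t)=-z_i(t_k^i)\quad\text{for }t\in[t_k^i,t_{k+1}^i),
\end{equation}
with $\alpha>0$, $\mu_i(0)\ge0$ and $t_0^i=0$. The event time $t_{k+1}^i$ is the first time after $t_k^i$ at which the norm of $e_i(t)=z_i(t_k^i)-z_i(t)$ reaches the threshold
\begin{equation}\label{eq:threshold}
\theta_i=\sqrt{\beta_i\|v_i\|^2+\eta_i^2},\qquad \eta_i(t)^2=\omega_i(t)=\kappa_i\ee^{-\varepsilon_it}.
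\end{equation}
Here $\kappa_i,\varepsilon_i>0$. The mixed trigger function has $\beta_i>0$. We also allow $\beta_i=0$, which gives a time-dependent trigger function.

Let $x=(q,v)$ and $P_i=\mat M_iv_i$. By P2,
\begin{equation}\label{eq:momentum}
\dot P_i=-y_i-\mu_iv_i-e_i+\mat C_i^\top v_i .
\end{equation}
The next lemma is essentially from \cite{liu}. We include a proof because we need its uniformity in the offsets.

\begin{lem}\label{lem:basic}
Every solution exists for all $t\ge0$ without Zeno behaviour, $x(t)\to0$, and $\mu(t)$ has a finite limit $\bar\mu$. If all other data are fixed, then $x$ and $\mu$ are bounded uniformly for $\kappa_1,\dots,\kappa_n$ in a bounded set.
\end{lem}
\begin{proof}
Let $E=\frac12q^\top\mat Hq+\frac12\sum_iv_i^\top\mat M_iv_i$ and $V_s=E+\frac1{2\alpha}\sum_i(\mu_i-s)^2$ for $s\in\mathbb R$. Then $\dot V_s=-s\|v\|^2-v^\top e$. With $b=\max_i\sqrt{\beta_i}$ we have $|v^\top e|\le(b+\frac12)\|v\|^2+\frac12\sum_i\omega_i$, so
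\begin{equation}\label{eq:V}
\dot V_{b+1}\le-\tfrac12\|v\|^2+\tfrac12\sum_i\omega_i,\qquad \dot V_{-b-1}\ge-\tfrac12\sum_i\omega_i .
\end{equation}
The first inequality gives the bounds on $x$ and $\mu$. Hence $\dot v$ and $\dot z$ are bounded, and events cannot accumulate because $\theta_i\ge\eta_i$. It also gives $v\in\mathcal L_2$, so $\mu$ converges and $v\to0$. Now \eqref{eq:momentum} yields $\int_t^{t+1}y\to0$. Since $\dot y=\mat Hv\to0$, we obtain $y\to0$ and $q\to0$.
\end{proof}

From \eqref{eq:EL}--\eqref{eq:momentum} and $\|e_i\|\le\theta_i$, it follows with the same uniformity that
\begin{align}
\|\dot P_i+y_i\|+\|\dot v_i+\mat M_i^{-1}y_i\|&\le C(\|v_i\|+\eta_i),\label{eq:loc1}\\
\|\dot z_i-\dot y_i\|+|\dot\theta_i|&\le C(\|y_i\|+\|v_i\|+\eta_i).\label{eq:loc2}
\end{align}

\subsection{Problem Statement}
Let $N_i(I)$ be the number of events of agent $i$ in the interval $I$, and write $N_i(T)=N_i([0,T])$. Our aim is to determine how these numbers grow as $\kappa_i\to0$ or $T\to\infty$.

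\begin{definition}
Along a given solution, agent $i$ has a \emph{dwell time} if $\inf_k(t_{k+1}^i-t_k^i)>0$. Agent $i$ \emph{bursts} if $N_i(T)\asymp T^2$ as $T\to\infty$ and, for some $c,C$ and all large $t$, the interval $[t,t+C]$ contains two of its events at most $C\ee^{-ct}$ apart.
\end{definition}

\begin{lem}\label{lem:count}
Let $\Gamma_i=(\|\dot z_i\|+|\dot\theta_i|)/\theta_i$. Then $N_i(I)\le1+\int_I\Gamma_i$, and agent $i$ has a dwell time if $\Gamma_i$ is bounded. If $\beta_i>0$, then
\begin{equation}\label{eq:Gamma}
\Gamma_i\le C+C\,\frac{\|y_i\|+\|\dot y_i\|}{\|v_i\|+\eta_i}.
\end{equation}
\end{lem}
\begin{proof}
Between consecutive events, $e_i/\theta_i$ travels from the origin to the unit sphere inside the unit ball, at speed at most $\Gamma_i$. The integral of $\Gamma_i$ over each inter-event interval is therefore at least $1$. This gives the first two claims, and \eqref{eq:Gamma} follows from \eqref{eq:loc2}.
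\end{proof}

\section{Main Result: A Square-Root Law}\label{sec:sqrt}
Using only $\theta_i\ge\eta_i$, Lemma~\ref{lem:count} gives $N_i(T)\le C\omega_i(T)^{-1/2}$. In this section we show that the velocity term halves the exponent.

\subsection{The Upper Bound}
\begin{theorem}\label{thm:upper}
Consider any solution of \eqref{eq:EL}--\eqref{eq:threshold}, and let $\rho(t)=\|x(t)\|+\max_j\eta_j(t)$. If $\beta_i>0$, then for all $t,T\ge0$
\begin{equation}\label{eq:sqrt}
N_i([t,t+1])\le C\sqrt{\frac{\rho(t)}{\eta_i(t)}},\qquad N_i(T)\le C\,\omega_i(T)^{-1/4}.
\end{equation}
The constant $C$ is uniform for $\kappa_1,\dots,\kappa_n$ in a bounded set.
\end{theorem}
\begin{proof}
Let $I=[t,t+1]$. Since $\|\dot x\|\le C(\|x\|+\max_j\eta_j)$, Gronwall's inequality bounds $x$, $\dot x$, $e_j$, $\tau_j$ and $\dot z_j$ by $C\rho(t)$ on $I$. Each jump of $\tau_j$ is an increment of $-z_j$ between consecutive events. Therefore, however many events agent $j$ has,
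\[
\Var_I\tau_j\le\|e_j(t)\|+\int_I\|\dot z_j\|\le C\rho(t).
\]
By P3 and Lemma~\ref{lem:basic}, $\Var_I\mat M_j^{-1}\le C$ and $\Var_I(\mat C_jv_j)\le C\rho(t)$. Hence $\dot v_j=\mat M_j^{-1}(\tau_j-\mat C_jv_j)$ has variation at most $C\rho(t)$, and so does $\ddot y=\mat H\dot v$.

On $I$ we have $\|P_i\|\asymp\|v_i\|$ and $\eta_i\asymp\eta_i(t)$. By \eqref{eq:loc1}, Lemma~\ref{lem:analytic} applies to $P_i$ and $y_i$, with $\eta=\eta_i(t)$ and $\rho=C\rho(t)$. Lemma~\ref{lem:count} then gives $N_i(I)\le C+C\sqrt{\rho(t)/\eta_i(t)}$. The first term can be absorbed because $\rho\ge\eta_i$. Since $\rho$ is bounded, summing a geometric series over unit intervals gives the second inequality.
\end{proof}

\begin{rek}
Symmetry of the graph was used only to bound $x$ and $\mu$. Thus \eqref{eq:sqrt} also holds along any bounded solution on a directed graph.
\end{rek}

\subsection{Exact Asymptotics and Sharpness}
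Fix an initial state. Give follower $j$ the \emph{order} $r_j=0$ if $v_j(0)\ne0$, and $r_j=1$ if $v_j(0)=0$ and $y_j(0)\ne0$. Call these followers sources. For any other follower, let $r_j$ be the minimum of $r_l+2\operatorname{dist}(j,l)$ over sources $l$. Distance is measured in $\mathcal G_F$, and $r_j=\infty$ if no source can be reached. If $r_j\ge2$, then $v_j(0)=y_j(0)=0$ and every adjacent follower has order at least $r_j-2$.

With $\mat M_j$ evaluated at $q_j(0)$, put $\xi_j=v_j(0)$ if $r_j=0$ and $\xi_j=-\mat M_j^{-1}y_j(0)$ if $r_j=1$. For $2\le r_j<\infty$, define recursively
\[
g_j=\sum_{l\ge1:\;r_l=r_j-2}a_{jl}\,\xi_l,\qquad \xi_j=\frac{\mat M_j^{-1}g_j}{r_j(r_j-1)} .
\]

\begin{theorem}\label{thm:exact}
Fix the initial state and all parameters except $\kappa_1=\dots=\kappa_n=\kappa$. Suppose that follower $i$ has finite order $r\ge2$ and that $g_i\ne0$. Then there is $T_0>0$ such that the following holds for each $T\in(0,T_0]$. If $\beta_i>0$, then
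\begin{equation}\label{eq:exact}
\lim_{\kappa\to0}\kappa^{1/(2r)}N_i(T)=\|g_i\|\int_0^\infty\frac{s^{r-2}\,ds}{\sqrt{1+\beta_i\|\xi_i\|^2s^{2r}}}.
\end{equation}
If $\beta_i=0$, then $N_i(T)\asymp\kappa^{-1/2}$ as $\kappa\to0$.
\end{theorem}
\begin{proof}
Let $\eta=\sqrt\kappa\le1$. All $O(\cdot)$ estimates are uniform in $\eta$ and in $t\in[0,1]$.

\emph{Part 1: Expansion of the trajectories.} We first show by induction on $k\ge0$ that
\begin{equation}\label{eq:rough}
v_j=O(t^{\min(r_j,k)}+\eta)\quad\text{for every }j.
\end{equation}
This holds if $k=0$ or $r_j\le1$, because $v$ and $\dot v$ are bounded. Suppose that it holds for $k$, and let $r_j\ge2$. Then $\dot y_j=O(t^{\min(r_j-2,k)}+\eta)$. Integrating and using \eqref{eq:loc1} gives $\dot v_j=O(t^{\min(r_j-1,k)}+\eta)$. A second integration gives \eqref{eq:rough} for $k+1$.

Next we show by induction on the order that, for finite $r_j$,
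\begin{equation}\label{eq:fine}
v_j=\xi_jt^{r_j}+O(t^{r_j+1}+\eta t).
\end{equation}
For $r_j\le1$ this follows from \eqref{eq:loc1}. For $r_j\ge2$, apply \eqref{eq:fine} to the neighbours of order $r_j-2$, and \eqref{eq:rough} to $j$ and its other neighbours. This yields
\begin{equation}\label{eq:ydot}
\dot y_j=-g_jt^{r_j-2}+O(t^{r_j-1}+\eta).
\end{equation}
Integrating and using \eqref{eq:loc1} gives $\dot v_j=r_j\xi_jt^{r_j-1}+O(t^{r_j}+\eta)$, and \eqref{eq:fine} follows.

By \eqref{eq:loc2} and \eqref{eq:ydot}, agent $i$ therefore satisfies
\begin{equation}\label{eq:zdot}
\dot z_i=-g_it^{r-2}+O(t^{r-1}+\eta),\qquad \dot\theta_i=O(t^{r-1}+\eta).
\end{equation}

\emph{Part 2: Counting.} Let $\beta_i>0$. Since $\xi_i\neq0$, \eqref{eq:fine} gives $T_0\in(0,1]$, independent of $\eta$, such that $\theta_i\ge c(t^r+\eta)$ on $[0,T_0]$. Between events,
\[
\frac{d}{dt}\frac{e_i}{\theta_i}=g_i\frac{t^{r-2}}{\theta_i}+O\Big(\frac{t^{r-1}+\eta}{t^r+\eta}\Big).
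\]
The integral of the left side has norm $1$ over each complete inter-event interval, and norm at most $1$ over the last, incomplete one. The main term on the right has a fixed direction. Taking norms on each interval and summing, we obtain
\[
N_i(T)=\|g_i\|\int_0^T\frac{t^{r-2}}{\theta_i}\,dt+O\big(1+\ln(1/\eta)\big).
\]
Substitute $t=\eta^{1/r}s$. By \eqref{eq:fine}, $\theta_i/\eta\to(1+\beta_i\|\xi_i\|^2s^{2r})^{1/2}$ for each $s$, and $\theta_i/\eta\ge c(1+s^r)$. Dominated convergence gives \eqref{eq:exact}.

Let $\beta_i=0$. Lemma~\ref{lem:count} gives $N_i(T)\le C/\eta$. For $T_0$ small, \eqref{eq:zdot} gives
\[
\eta N_i(T)\ge\|z_i(T)-z_i(0)\|\ge cT^{r-1}-C\eta,
\]
which is the matching lower bound.
\end{proof}

\begin{rek}[Sharpness]
Let followers $1$ and $i$ be adjacent. Start all followers at the leader's position, with only follower $1$ moving. Then $r_i=2$ and $g_i=a_{i1}v_1(0)\ne0$. Agent $i$ has of order $\kappa^{-1/4}$ events with the velocity term and of order $\kappa^{-1/2}$ without it. The power of $\kappa_i$ in Theorem~\ref{thm:upper} is thus optimal on every network with two adjacent followers, for all agent dynamics and all $\beta_i>0$.
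\end{rek}

\begin{rek}[Step response]
Let identical followers start at rest at a common point $q^*\ne q_0$. A follower at distance $d\ge2$ from the leader has order $2d-1$, and $\xi_i$ is a positive multiple of $-\mat M_i(q^*)^{-d}q^*$. For $\beta_i>0$, its count on a short horizon is of order $\kappa^{-1/(4d-2)}$.
\end{rek}

\section{No Tuning Guarantees a Dwell Time}\label{sec:nodwell}
We now fix the parameters and let $T\to\infty$. Without an offset, events can accumulate at a zero crossing of the local signal \cite{donkers,borgers,sun}. The offset cuts this accumulation off, but it does so at ever smaller scales if it decays faster than the state. The next lemma turns this observation into a count.

\begin{lem}\label{lem:cross}
Let $\beta_i>0$, and let $s_1<s_2<\cdots$ satisfy $s_{k+1}-s_k\asymp1$. Suppose that for all large $t$
\begin{equation}\label{eq:cross1}
\|v_i(t)\|\ge c\|x(t)\|\min_k|t-s_k| .
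\end{equation}
Then $N_i(T)=O(T^2)$. Suppose also that there are a unit vector $u$, constants $\ell,\nu>0$ and $L_1>L_2>0$, and numbers $R_k>0$ such that, on $[s_k,s_k+\ell]$ for each large $k$, the function $u^\top\dot z_i$ has constant sign and
\begin{equation}\label{eq:cross2}
|u^\top\dot z_i(t)|\ge L_1R_k,\qquad \theta_i(t)\le R_k\big(L_2(t-s_k)+C\ee^{-\nu k}\big).
\end{equation}
Then agent $i$ bursts.
\end{lem}
\begin{proof}
Since $x$ is bounded, \eqref{eq:Gamma} and \eqref{eq:cross1} give $\Gamma_i\le C+C/(\min_k|t-s_k|+\eta_i)$. As $\ln(1/\eta_i)$ grows linearly in time, $N_i([s_k,s_{k+1}])\le Ck$. This proves the first claim.

For the second, reduce $\ell$ so that the windows $[s_k,s_k+\ell]$ are disjoint. If a subinterval $(t,t')$ of the $k$th window contains no event, then
\[
L_1R_k(t'-t)\le\|z_i(t')-z_i(t)\|\le\theta_i(t)+\theta_i(t').
\]
Hence $(L_1-L_2)(t'-s_k)\le(L_1+L_2)(t-s_k)+2C\ee^{-\nu k}$. The function $d(t)=t-s_k+\ee^{-\nu k}$ therefore grows by at most a fixed factor $Q>1$ across any event-free subinterval. Across the window it grows from $\ee^{-\nu k}$ to more than $\ell$. So the window contains at least $ck-C$ events, and the first two lie within $Q^2\ee^{-\nu k}$ of $s_k$. Summing over $k$ completes the proof.
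\end{proof}

\begin{theorem}\label{thm:nodwell}
Consider one follower with $p=1$ and dynamics $m\dot v=\tau$. Fix arbitrary parameters $a_{10},\alpha,\beta,\kappa,\varepsilon>0$ and $\mu(0)\ge0$, and let
\[
E_1>E_0:=\frac{(2\sqrt\beta+1)^2}{2\alpha}+\frac{\kappa}{2\varepsilon}.
\]
For every sufficiently large $m$, the follower bursts from every initial state whose energy $E=\frac12(a_{10}q^2+mv^2)$ lies in $(E_0,E_1)$. In particular, it has no dwell time.
\end{theorem}
\begin{proof}
Let $b=\sqrt\beta$. Integrating the second inequality in \eqref{eq:V} gives
\[
(\bar\mu+b+1)^2\ge2\alpha\Big(E(0)-\frac{\kappa}{2\varepsilon}\Big)>(2b+1)^2,
\]
so $\bar\mu>b$. The first inequality bounds $\bar\mu$ independently of $m$ and of the initial state in the given range.

Let $\Omega=\sqrt{a_{10}/m}$, $\zeta=v+\ii\Omega q$, $R=|\zeta|$ and $\gamma=(\bar\mu+b)/m$. Then
\begin{equation}\label{eq:polar}
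\dot\zeta=\ii\Omega\zeta-\frac{\mu v+e}{m},\qquad \frac{|\mu v+e|}{m}\le\gamma|v|+\frac{\eta(t)}{m}.
\end{equation}
For large $m$ we have $\gamma\le\min(\varepsilon,\Omega)/4$ and $R(0)>\sqrt{2E_0/m}>4\sqrt\kappa/(m\varepsilon)$. Since $\dot R\ge-\gamma R-\eta/m$,
\[
R(t)\ee^{\gamma t}\ge R(0)-\frac{4\sqrt\kappa}{m\varepsilon}>0 .
\]
Thus $\eta/R\le C\ee^{-\varepsilon t/4}$. Write $\zeta=R\ee^{\ii\chi}$. For large $t$, \eqref{eq:polar} gives $|\dot\chi-\Omega|\le\Omega/2$ and $|\dot R|\le CR$. The late zeros $s_k$ of $v=R\cos\chi$ therefore satisfy $s_{k+1}-s_k\asymp1$ and \eqref{eq:cross1}.

Let $R_k=R(s_k)$. On $[s_k,s_k+\ell]$ we have $v=O(\ell R_k)$. Hence, with a fixed sign on each window and as $k\to\infty$,
\[
\dot v=\pm\Omega R_k\big(1+O(\ell)+o(1)\big),\qquad
\dot z=a_{10}v+\mu\dot v+\alpha v^3=\pm\bar\mu\Omega R_k\big(1+O(\ell)+o(1)\big).
\]
Choose $b\Omega<L_2<L_1<\bar\mu\Omega$. Since $\theta\le b|v|+\eta$, \eqref{eq:cross2} holds for small $\ell$, and Lemma~\ref{lem:cross} applies.
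\end{proof}

\begin{rek}
The $k$th burst has only of order $k$ events. A simulation covering a few oscillations can therefore show a small total count, as in \cite{liu}, even when there is no dwell time.
\end{rek}

\section{Long-Time Event Counts on Networks}\label{sec:modes}
It is noted in \cite{liu} that zero crossings are hard to observe when $p\ge2$, because all components of $v_i$ must vanish together. We show in this section that the closed loop can align the components by itself. Whether it does so depends on the inertia matrices.

\subsection{Main Result}
Let $\varepsilon_1=\dots=\varepsilon_n=\varepsilon$, $\bar{\mat M}_i=\mat M_i(q_0)$ and $\bar{\mat M}=\diag(\bar{\mat M}_i)$. For a gain vector $\mu^*\in(0,\infty)^n$, put $\mat K=\diag(\mu_i^*\mat I_p)$ and
\[
\mat A=\begin{bmatrix}0&\mat I\\-\bar{\mat M}^{-1}\mat H&-\bar{\mat M}^{-1}\mat K\end{bmatrix}.
\]
This matrix is Hurwitz, since $\bar{\mat M},\mat K,\mat H>0$. Its eigenvectors have the form $(\phi,\lambda\phi)$, where $\phi=(\phi_1,\dots,\phi_n)$, $\phi_i\in\mathbb C^p$, and
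\begin{equation}\label{eq:pencil}
(\lambda^2\bar{\mat M}+\lambda\mat K+\mat H)\phi=0 .
\end{equation}

\begin{assumption}[Nondegeneracy]\label{assm}
The eigenvalues of $\mat A$ are simple, only conjugate eigenvalues share a real part, and none has real part $-\varepsilon/2$. Every eigenvector has $\phi_i\ne0$ for all $i$.
\end{assumption}

For each eigenvalue with $\im\lambda\ge0$, fix a unit vector $\phi$ satisfying \eqref{eq:pencil}, real if $\lambda$ is real, and call $(\lambda,\phi)$ a \emph{mode}. The state is a sum of terms $\re(\zeta\,(\phi,\lambda\phi))$, one for each mode, with $\zeta$ real for real modes. A mode \emph{dominates} if its $|\zeta|$ exceeds the sum of the others for all large $t$. A mode is \emph{elliptic at $i$} if $\re\phi_i$ and $\im\phi_i$ are linearly independent.

\begin{theorem}\label{thm:modes}
Let the offsets have a common rate $\varepsilon$, and let $\mu^*$ satisfy Assumption~\ref{assm}. There is $\delta>0$, depending only on $\bar{\mat M}$, $\mat H$, $\mu^*$ and $\varepsilon$, with the following property. Let $\beta_j\le\delta^2$ for all $j$, and consider any solution with $\|\bar\mu-\mu^*\|\le\delta$. Then either $x(t)=O(\ee^{-\varepsilon t/2})$ and every agent has a dwell time, or a mode $(\lambda,\phi)$ with $\re\lambda>-\varepsilon/2$ dominates and the following hold for each $i$.
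\begin{enumerate}[label=(\alph*)]
\item If $\beta_i=0$, then $N_i(T)$ grows exponentially.
\item If $\beta_i>0$, then $N_i(T)=O(T^2)$.
\item If $\beta_i>0$ and the mode is real or elliptic at $i$, then agent $i$ has a dwell time.
\item If $\beta_i>0$, $\lambda$ is not real and $\bar{\mat M}_1,\dots,\bar{\mat M}_n$ commute, then agent $i$ bursts.
\end{enumerate}
If the slowest mode has $\re\lambda>-\varepsilon/2$ and the $\kappa_j$ are sufficiently small, then on a nonempty open set of initial data $(x(0),\mu(0))$ we have $\|\bar\mu-\mu^*\|\le\delta$, and the second alternative holds with that mode.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:modes}.
\end{proof}

\subsection{Discussion of an Example}
Take $n=p=2$, $a_{10}=1$, $a_{20}=2$, $a_{12}=a_{21}=s$, $\mu^*=(1,1)$ and $\varepsilon=2$. Let $\bar{\mat M}_1$ have eigenvalues $4,3$ and $\bar{\mat M}_2$ have eigenvalues $2,1$. At $s=0$ the modes are nonreal, with real parts $-\frac18,-\frac16,-\frac14,-\frac12$. For $s>0$, \eqref{eq:pencil} shows that neither $\phi_1$ nor $\phi_2$ can vanish. So Assumption~\ref{assm} holds for small $s>0$. Take $\beta_1,\beta_2\in(0,\delta^2]$ and consider the open set of solutions in the last statement of Theorem~\ref{thm:modes}.

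If the principal axes of the two inertia matrices coincide, both followers burst by (d). Suppose instead that they differ, and let $u$ be a unit eigenvector of $\bar{\mat M}_1$ for the eigenvalue $4$. As $s\to0$, the slowest eigenvalue tends to a root $\lambda$ of $4\lambda^2+\lambda+1$. With a suitable choice of phase, $\phi_1\to u$ and
\[
\phi_2/s\to\lambda^{-2}\big(\bar{\mat M}_2+(\lambda^{-2}-4)\mat I\big)^{-1}u .
\]
Since $\lambda^{-2}$ is not real, the two coordinates of this vector in the eigenbasis of $\bar{\mat M}_2$ have a nonreal ratio. For small $s$ the mode is thus elliptic at follower $2$, which has a dwell time by (c). Rotating one inertia matrix has changed that follower's count from quadratic to at most linear. The admissible $s$ and $\delta$ depend on the angle of rotation.

\section{Conclusions}\label{sec:conclusion}
For gravity-free agents on an undirected follower graph, the velocity term in the trigger function of \cite{liu} reduces the worst-case small-offset event count to its square root. No choice of parameters makes it guarantee a dwell time for all agent dynamics. Under the hypotheses of Theorem~\ref{thm:modes}, it keeps the long-time count at most quadratic.

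Our lower bounds for Theorem~\ref{thm:upper} concern $\kappa\to0$ on a fixed horizon. We do not know whether a single solution with all $\beta_i>0$ can have exponentially many events as $T\to\infty$. Theorem~\ref{thm:modes} does not cover large $\beta_i$ or degenerate spectra. It also gives only an upper bound when the inertia matrices do not commute and the dominant mode is neither real nor elliptic at the agent.

\begin{thebibliography}{99}
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{survey} C. Nowzari, E. Garcia, and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol.~105, 2019.
\bibitem{dimarogonas} D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, ``Distributed event-triggered control for multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
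\bibitem{seyboth} G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{donkers} M. C. F. Donkers and W. P. M. H. Heemels, ``Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{borgers} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{sun} Z. Sun, N. Huang, B. D. O. Anderson, and Z. Duan, ``A new distributed Zeno-free event-triggered algorithm for multi-agent consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{liu} Q. Liu, M. Ye, J. Qin, and C. Yu, ``Event-triggered algorithms for leader-follower consensus of networked Euler-Lagrange agents,'' arXiv:1705.07305, 2017.
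\bibitem{berneburg} J. Berneburg and C. Nowzari, ``Robust dynamic event-triggered coordination with a designable minimum interevent time,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{ong} P. Ong and J. Cort\'es, ``Performance-barrier-based event-triggered control with applications to network systems,'' arXiv:2108.12702, 2021.
\bibitem{postoyan} R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels, ``Inter-event times analysis for planar linear event-triggered controlled systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{rajan} A. Rajan and P. Tallapragada, ``Asymptotic behavior of inter-event times in planar systems under event-triggered control,'' arXiv:2201.02090, 2022.
\bibitem{gleizer} G. de A. Gleizer and M. Mazo Jr., ``Chaos and order in event-triggered control,'' arXiv:2201.04462, 2022.
\bibitem{cjs} F. Colombini, E. Jannelli, and S. Spagnolo, ``Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time,'' \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, vol.~10, 1983.
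\bibitem{ghisi} M. Ghisi and M. Gobbino, ``Higher order Glaeser inequalities and optimal regularity of roots of real functions,'' arXiv:1107.2694, 2011.
\bibitem{deboor} C. de Boor, ``Divided differences,'' \emph{Surveys in Approximation Theory}, vol.~1, 2005.
\bibitem{coppel} W. A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. Heath, 1965.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}
By cutting $I$ into at most $1+1000K$ pieces, we may assume that $K|I|\le10^{-3}$. Let $\mathcal E_s=\{t\in I:\|P(t)\|\le s\}$. We will show that
\begin{equation}\label{eq:sublevel}
\int_{\mathcal E_s}(\|y\|+\|\dot y\|)\,dt\le C\sqrt{\rho s}\qquad\text{for all }s\ge\eta .
\end{equation}
Since $(\|P(t)\|+\eta)^{-1}\le\int_\eta^\infty\mathbf 1_{\mathcal E_s}(t)\,s^{-2}ds$, the lemma then follows from Fubini's theorem.

\emph{Part 1: A covering of $\mathcal E_s$.} Assume that the closed set $\mathcal E_s$ is nonempty, and let $t_1$ be its first point. Given $t_k$, let $t_{k+1}$ be the first later point $t\in\mathcal E_s$ with $\int_{t_k}^t\|y\|\ge1000s$. The process stops at some $t_m$. Let $J_k$ be the closure of
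\[
\Big\{t\in I:\ t\ge t_k,\ \int_{t_k}^t\|y\|<1000s\Big\}.
\]
The intervals $J_1,\dots,J_m$ cover $\mathcal E_s$. They satisfy $\int_{J_k}\|y\|\le1000s$, and $J_k\subset[t_k,t_{k+1}]$ for $k<m$.

Fix $k<m$. Let $Y=\int_{t_k}^{t_{k+1}}\|y\|\ge1000s$, and let $S$ be the maximum of $\|P\|$ on $[t_k,t_{k+1}]$. The hypothesis on $\dot P$ gives $S\le s+Y+10^{-3}(S+s)$, so $S+s\le2Y$. As both endpoints lie in $\mathcal E_s$, the same hypothesis gives
\begin{equation}\label{eq:cancel}
\Big\|\int_{t_k}^{t_{k+1}}y\Big\|\le2s+10^{-3}(S+s)\le\frac{Y}{250}.
\end{equation}

\emph{Part 2: A substitute for Rolle's theorem.} Let $F$ be a primitive of $y$. For $r=1,2,3$ and $k\le m-r$, define
\[
D_{r,k}=r!\,F[t_k,\dots,t_{k+r}],\qquad S_{r,k}=\sup_{[t_k,t_{k+r}]}\|F^{(r)}\|,
\]
where $F[\cdots]$ is a divided difference. By the Hermite-Genocchi formula \cite{deboor}, $D_{r,k}$ is the average of $F^{(r)}$ against a probability density on $[t_k,t_{k+r}]$. Also,
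\begin{equation}\label{eq:recurrence}
D_{r+1,k}=(r+1)\,\frac{D_{r,k+1}-D_{r,k}}{t_{k+r+1}-t_k}.
\end{equation}
We claim that $\|D_{r,k}\|\le\epsilon_rS_{r,k}$, where $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,8,96)/250$. For $r=1$ this follows from \eqref{eq:cancel}. Whenever the claim holds for $r$, the averaging property and $\epsilon_r<1/2$ give
\begin{equation}\label{eq:rolle}
S_{r,k}\le2\Var_{[t_k,t_{k+r}]}F^{(r)} .
\end{equation}
For $r\le2$, it follows that both $S_{r,k}$ and $S_{r,k+1}$ are at most $2(t_{k+r+1}-t_k)S_{r+1,k}$. Then \eqref{eq:recurrence} gives the claim for $r+1$, since $\epsilon_{r+1}=4(r+1)\epsilon_r$.

For $k\le m-3$, put $\ell_k=t_{k+3}-t_k\le1$ and $W_k=\Var_{[t_k,t_{k+3}]}\ddot y$. By \eqref{eq:rolle}, $S_{3,k}\le2W_k$, $S_{2,k}\le4\ell_kW_k$ and $S_{1,k}\le8\ell_kW_k$. Hence
\[
B_k:=\sup_{J_k}\|y\|+\sup_{J_k}\|\dot y\|+\int_{J_k}\|\ddot y\|\le14\,\ell_kW_k .
\]
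For the at most three remaining indices, $B_k\le\rho$. Since $\sum\ell_k\le3$ and $\sum W_k\le3\rho$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:sumB}
\sum_{k=1}^m\sqrt{B_k}\le15\sqrt\rho .
\end{equation}

\emph{Part 3: Interpolation on each $J_k$.} Let $h>0$. If $t$ and $t+h$ lie in $J_k$, Taylor's formula gives
\[
\|\dot y(t)\|\le\frac{\|y(t)\|+\|y(t+h)\|}{h}+\int_t^{t+h}\|\ddot y\| .
\]
Integrate over these $t$. The rest of $J_k$ has length at most $h$, and there we use $\sup_{J_k}\|\dot y\|$. The result is $\int_{J_k}\|\dot y\|\le2000s/h+hB_k$. Taking the infimum over $h$ gives $\int_{J_k}\|\dot y\|\le C\sqrt{sB_k}$. Moreover, $\int_{J_k}\|y\|\le\min(1000s,B_k)\le C\sqrt{sB_k}$. Summing over $k$ and using \eqref{eq:sumB} proves \eqref{eq:sublevel}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:modes}}\label{app:modes}
In this appendix, $c$, $C$ and the constants in $O(\delta)$ terms depend only on $\bar{\mat M}$, $\mat H$, $\mu^*$ and $\varepsilon$. Constants written $C_*$ may also depend on $\delta$, the other data and the solution. We reduce $\delta\le1$ finitely many times. Let $\eta=\max_j\eta_j$, so that $\eta\le C_*\eta_j$ for every $j$.

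\emph{Part 1: Selection of a mode.} This step is a classical argument of Perron type; see \cite{coppel}. By P2 and P3,
\begin{equation}\label{eq:lin}
\big\|\dot v_j+\bar{\mat M}_j^{-1}(y_j+\mu_jv_j+e_j)\big\|\le C_*\|x\|(\|x\|+\eta).
\end{equation}
Let $X=(x,\eta/\delta)$, which never vanishes, and $\tilde{\mat A}=\diag(\mat A,-\varepsilon/2)$. We have $\|e_j\|\le\delta\|v_j\|+\eta\le2\delta\|X\|$. Therefore
\begin{equation}\label{eq:X}
\|\dot X-\tilde{\mat A}X\|\le C\delta\|X\|
\end{equation}
whenever $\|x\|$ is small enough and $\|\mu-\mu^*\|\le2\delta$. By Lemma~\ref{lem:basic}, this is so from some time $t_0$ on.

Let $\zeta_1,\dots,\zeta_m$ be the modal coordinates of $x$ together with $\eta/\delta$, ordered by decreasing real part of their eigenvalues $\lambda_k$. Let $\gamma>0$ be the smallest gap between these real parts. Put $Z=\sum_l|\zeta_l|$ and $w_k=(|\zeta_1|+\dots+|\zeta_k|)/Z$. By \eqref{eq:X}, $\dot\zeta_k=\lambda_k\zeta_k+O(\delta Z)$. The quotient rule gives, almost everywhere,
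\[
\dot w_k\ge\gamma w_k(1-w_k)-C\delta .
\]
With $C_1=4C/\gamma$ and $\delta$ small, the right side is at least $C\delta$ for $w_k\in[C_1\delta,1-C_1\delta]$. So either $w_k<C_1\delta$ for all $t\ge t_0$, or $w_k\ge1-C_1\delta$ for all large $t$. Take the first index $k$ of the second kind, which exists because $w_m=1$. Then $|\zeta_k|\ge(1-2C_1\delta)Z$ for large $t$.

If $\zeta_k=\eta/\delta$, then $\|x\|\le C\eta$ for large $t$. Every $\Gamma_i$ is then bounded by \eqref{eq:loc2}, and Lemma~\ref{lem:count} gives the first alternative.

Otherwise $\zeta=\zeta_k$ belongs to a dominating mode $(\lambda,\phi)$. Write $\lambda=-\sigma+\ii\Omega$ and $R=|\zeta|$. For large $t$,
\begin{equation}\label{eq:dominant}
x=\re\big(\zeta(\phi,\lambda\phi)\big)+O(\delta R),\qquad \dot\zeta=\lambda\zeta+O(\delta R),\qquad \eta\le C\delta^2R .
\end{equation}
In particular $\dot R/R=-\sigma+O(\delta)$. Since $\eta/R$ is bounded and $\sigma\ne\varepsilon/2$, a small $\delta$ forces $\sigma<\varepsilon/2$ and
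\begin{equation}\label{eq:rates}
\eta\le C_*\ee^{-ct}R,\qquad R\le C_*\ee^{-\sigma t/2}.
\end{equation}

For the last statement of the theorem, note that $\tilde{\mat A}$ is Hurwitz. As long as \eqref{eq:X} holds from time $0$, we have $\|X(t)\|\le C\ee^{-ct}\|X(0)\|$, and $\mu$ moves by at most $C\alpha\|X(0)\|^2$. If $\|X(0)\|$ is small and $\|\mu(0)-\mu^*\|<\delta/2$, continuation shows that we may take $t_0=0$ and that $\|\bar\mu-\mu^*\|\le\delta$. If also $w_1(0)>C_1\delta$, then $k=1$. These conditions are open, and they can be met when the $\kappa_j$ are small.

\emph{Part 2: Proof of (a) and (c).} By \eqref{eq:X}, \eqref{eq:dominant} and \eqref{eq:pencil}, for all $j$ and large $t$,
\begin{equation}\label{eq:modal}
\begin{gathered}
v_j=\re(\lambda\zeta\phi_j)+O(\delta R),\qquad \dot v_j=\re(\lambda^2\zeta\phi_j)+O(\delta R),\\
\dot z_j=-\bar{\mat M}_j\re(\lambda^3\zeta\phi_j)+O(\delta R).
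\end{gathered}
\end{equation}
Fix $h\in(0,1]$. Since $\phi_j\ne0$, the expression $\max_{0\le s\le h}\|\bar{\mat M}_j\re(\lambda^2(\ee^{\lambda s}-1)\zeta\phi_j)\|$ is a norm in $\zeta$ on the real vector space $\mathbb C$, or on $\mathbb R$ for a real mode. Also $\zeta(t+s)=\ee^{\lambda s}\zeta(t)+O(\delta R(t))$ for $s\in[0,1]$. Hence there is $c_h>0$, independent of $\delta$, such that
\begin{equation}\label{eq:osc}
\max_{0\le s\le h}\|z_j(t+s)-z_j(t)\|\ge(c_h-C\delta)R(t).
\end{equation}

If $\beta_i=0$, the left side for $j=i$ and $h=1$ is at most $(N_i([t,t+1])+2)\eta(t)$. With \eqref{eq:rates}, this proves (a). If the mode is real or elliptic at $i$, then \eqref{eq:modal} gives $\|v_i\|\ge cR$. So $\Gamma_i$ is bounded by \eqref{eq:Gamma}, which proves (c).

\emph{Part 3: Proof of (b).} A dwell time implies $N_i(T)=O(T)$. It remains to treat the case $\Omega>0$ and $\phi_i=\varphi u$, with $\varphi\in\mathbb C\setminus\{0\}$ and $u$ a real unit vector. Write $\lambda\zeta\varphi=aR\ee^{\ii\chi}$, where $a=|\lambda\varphi|$. Then $\dot\chi=\Omega+O(\delta)$, and \eqref{eq:modal} gives
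\begin{align*}
u^\top v_i&=aR\big(\cos\chi+O(\delta)\big),\\
u^\top\dot v_i&=-aR\big(\sigma\cos\chi+\Omega\sin\chi+O(\delta)\big),\\
u^\top\dot z_i&=-aR\,(u^\top\bar{\mat M}_iu)\big((\sigma^2-\Omega^2)\cos\chi+2\sigma\Omega\sin\chi+O(\delta)\big).
\end{align*}
Since $\sigma\Omega>0$, we can fix $c_0\in(0,\frac12)$, independent of $\delta$, such that in the last two lines the sine term is at least twice the cosine term in modulus when $|\cos\chi|\le c_0$.

Take $\delta$ small. On each late maximal interval where $|\cos\chi|\le c_0$, both $u^\top\dot v_i$ and $u^\top\dot z_i$ keep their signs and have moduli between $cR$ and $CR$. The function $u^\top v_i$ has opposite signs at the two ends. It thus has exactly one zero $s_k$ in the interval, and $\cos\chi(s_k)=O(\delta)$. Outside these intervals $|u^\top v_i|\ge cR$. Hence $s_{k+1}-s_k\asymp1$ and \eqref{eq:cross1} holds, so Lemma~\ref{lem:cross} proves (b).

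The same estimates give $\ell,L_1>0$, independent of $\delta$, such that on $[s_k,s_k+\ell]$ the function $u^\top\dot z_i$ has constant sign and
\begin{equation}\label{eq:window}
|u^\top\dot z_i|\ge L_1R(s_k),\qquad |u^\top v_i|\le CR(s_k)(t-s_k).
\end{equation}

\emph{Part 4: Proof of (d).} Choose an orthonormal basis of $\mathbb R^p$ which diagonalises every $\bar{\mat M}_j$. Since $\mat H$ and $\mat K$ act in the same way on each coordinate, $\mat A$ splits into $p$ real blocks. The simple eigenvalues $\lambda,\bar\lambda$ belong to one block. So every $\phi_j$ is a multiple of the same basis vector $u$, and Part 3 applies.

Let the superscript $\perp$ denote projection onto the orthogonal complement of $u$, agent by agent. We claim that
\begin{equation}\label{eq:align}
\|x^\perp\|\le C_*\ee^{-ct}R .
\end{equation}
This is trivial for $p=1$. For $p\ge2$, let $\mat A^\perp$ consist of the other blocks. By Assumption~\ref{assm}, $\mat A^\perp+\sigma\mat I$ is diagonalisable and its eigenvalues have real parts of modulus at least $\gamma$.

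The functions $U=x^\perp/R$ and $G=e^\perp/R$ are bounded on $[t_1,\infty)$ for a large $t_1$. Projecting \eqref{eq:lin} and the derivative of $z_j=y_j+\mu_jv_j$ gives
\begin{align}
\|\dot U-(\mat A^\perp+\sigma\mat I)U\|&\le C(\delta\|U\|+\|G\|)+C_*R,\label{eq:U}\\
\|\dot z^\perp\|&\le CR(\|U\|+\|G\|)+C_*R^2.\label{eq:zperp}
\end{align}
Apply variation of constants to \eqref{eq:U}, forwards from $t_1$ on the stable subspace and backwards from infinity on the unstable subspace. The latter is allowed because $U$ is bounded. We obtain
\begin{equation}\label{eq:green}
\|U(t)\|\le C_*\ee^{-\gamma(t-t_1)}+\int_{t_1}^\infty\ee^{-\gamma|t-s|}\big(C\delta\|U(s)\|+C\|G(s)\|+C_*R(s)\big)\,ds .
\end{equation}

The trigger condition bounds $e^\perp$ only in terms of the full velocity, which is not enough here. We use instead that events are frequent. Since $\theta_j\le C\delta R$, \eqref{eq:osc} shows that, once $\delta$ is small in terms of $h$, every late interval of length $h$ contains an event of every agent. Each $e_j^\perp(t)$ is then an integral of $-\dot z_j^\perp$ over a time of at most $h$. By \eqref{eq:zperp}, for $t\ge t_1+1$,
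\begin{equation}\label{eq:G}
\|G(t)\|\le Ch\sup_{[t-1,t]}(\|U\|+\|G\|)+C_*R(t).
\end{equation}

Let $\nu_0=\min(\gamma,\sigma)/2$. For $Q\ge1$, define
\[
\|U\|_Q=\sup_{t\ge t_1}\,\min(\ee^{\nu_0(t-t_1)},Q)\,\|U(t)\|,
\]
and define $\|G\|_Q$ in the same way. Both are finite. The weight changes by a factor of at most $\ee^{\nu_0|t-s|}$ between times $s$ and $t$. Thus \eqref{eq:rates}, \eqref{eq:green} and \eqref{eq:G} give
\[
\|U\|_Q\le C_*+C(\delta\|U\|_Q+\|G\|_Q),\qquad \|G\|_Q\le C_*+Ch(\|U\|_Q+\|G\|_Q),
\]
with constants independent of $Q$, and with $C$ independent of $h$ and $\delta$. Choosing first $h$ and then $\delta$ small yields $\|U\|_Q\le C_*$. Letting $Q\to\infty$ proves \eqref{eq:align}.

By \eqref{eq:rates}, \eqref{eq:window} and \eqref{eq:align}, there is $\nu>0$ such that, on $[s_k,s_k+\ell]$,
\[
\theta_i\le\delta|u^\top v_i|+\delta\|v_i^\perp\|+\eta\le R(s_k)\big(C\delta(t-s_k)+C_*\ee^{-\nu k}\big).
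\]
For small $\delta$ we have $L_2:=C\delta<L_1$. Hence \eqref{eq:cross2} holds, and agent $i$ bursts by Lemma~\ref{lem:cross}. \hfill$\square$

\end{document}
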